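# Exact equality in the thermodynamic uncertainty relation: A convex integration approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The thermodynamic uncertainty relation limits the precision of a current by the entropy production. An overdamped Langevin steady state attains this limit at finite time only when its local entropy production rate is the same at every point. We ask which steady-state distributions allow this. We consider smooth nondegenerate noise on a connected state space without boundary that is complete in the metric defined by the diffusion matrix. In one dimension at most one distribution qualifies, and on every surface some are excluded. On the plane, and on compact spaces with nonzero Euler characteristic, all are excluded. We prove that on every other space of dimension at least three, each smooth positive distribution is the steady state of a smooth drift that attains equality exactly, at any prescribed entropy production rate. On these spaces, such drifts also approximate the trajectory statistics of every smooth steady state whose local entropy production rate is bounded. Finally, on compact spaces, a nonequilibrium steady state attains equality if and only if no added potential increases its entropy production.

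## I. Introduction

Stochastic thermodynamics has produced several relations that hold arbitrarily far from equilibrium [1]. Among them, the thermodynamic uncertainty relation [2–4] gives the minimum dissipation that a current of given precision requires. The bound becomes tight near equilibrium [5, 6] and for short observation times [7], and modified versions of it can always be saturated [8]. The original relation at finite time is more demanding. Hasegawa and Van Vu [5] identified it with the Cramér–Rao inequality and derived its exact equality condition: the current must be proportional to the stochastic entropy production, and the local entropy production rate must be constant (see also Refs. [6, 9]). They solved this condition in one dimension, where the noise then determines the steady-state distribution, and remarked on the difficulty of finding multidimensional solutions.

In this paper, we ask what exact equality implies about the steady-state distribution when the noise is given and the drift is free. To our knowledge, this has not been examined beyond one dimension. We show that restrictions persist in two dimensions and that, in three or more, the Euler characteristic of a compact state space is the only obstruction. When it is absent, every smooth positive distribution is compatible with exact equality at every entropy production rate. In this case we also determine which steady states are limits of systems that attain equality. For compact spaces, we characterize equality as maximum dissipation at fixed nonconservative force.

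The main task is to construct smooth divergence-free vector fields of constant length. Nowhere vanishing divergence-free fields whose length is not prescribed are well understood [10–12]. The closest result is due to Székelyhidi and Ziener [13], who were motivated by micromagnetics. On smoothly bounded domains of Euclidean $\mathbb R^3$, they constructed divergence-free unit fields that are tangent to the boundary and $C^1$ outside finitely many boundary points. We do not treat boundaries, but we obtain $C^\infty$ fields in every dimension $N\ge3$, for any metric and density, on every manifold that has a nowhere vanishing vector field.

Our proof shares the ingredients of Ref. [13], which descend from Nash's embedding theorems [14]: corrugations, a nondegeneracy condition of variable order, corrections to high order in the wavelength, and a Nash-type implicit function theorem. We add a step that carries the remaining error out of the corrugated region by solving a Hamilton–Jacobi equation. This makes every local modification exact, so that no global estimate is needed.

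## II. Model

Let $\mathcal M$ be a connected $N$-dimensional manifold without boundary, such as $\mathbb R^N$ or a torus. In local coordinates, the dynamics is the Ito equation
$$\dot x=A(x)+\sqrt2\,C(x)\xi(t),\tag{1}$$
where $\xi$ is white Gaussian noise, $A$ is smooth, and $B=CC^\top$ is smooth and positive definite. We use the metric
$$u\cdot w\equiv u^\top B^{-1}w,\qquad |u|^2\equiv u\cdot u,$$
and its gradient $(\nabla f)_i=\sum_jB_{ij}\partial_jf$. We assume throughout that this metric is complete. This holds on compact spaces, and on $\mathbb R^N$ when $B$ is bounded.

A *density* means a smooth, strictly positive probability density $P$, and we write $\operatorname{div}u\equiv P^{-1}\sum_i\partial_i(Pu_i)$. A steady state with density $P$ and probability current $J$ has the local mean velocity $\nu=J/P$, and
$$A_i=\nu_i+\frac1P\sum_j\partial_j(B_{ij}P),\qquad \operatorname{div}\nu=0.\tag{2}$$
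Conversely, every smooth bounded divergence-free $\nu$ defines a stationary process through Eq. (2) (Appendix D). The local entropy production rate is $|\nu|^2$, and the total rate is $\sigma=\int|\nu|^2P\,dx$.

For a current $\Theta=\int_0^T\Lambda(x)^\top\circ\dot x\,dt$ with nonzero mean, the uncertainty relation reads
$$\frac{\operatorname{Var}[\Theta]}{\langle\Theta\rangle^2}\ge\frac{2}{\sigma T}.\tag{3}$$
We call a steady state *saturating* if
$$|\nu(x)|^2=\sigma>0\quad\text{for all }x.\tag{4}$$

This is the known equality condition of Eq. (3) [5, 6, 9], and we briefly recall why. The stochastic entropy production $S$ is the current with $\Lambda=B^{-1}\nu$. It satisfies
$$S=\int_0^T|\nu|^2dt+\Xi,$$
where $\Xi$ is a martingale with quadratic variation $2\int_0^T|\nu|^2dt$. Under Eq. (4), $S$ is Gaussian with mean $\sigma T$ and variance $2\sigma T$, so it attains equality for every $T$.

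Conversely, the Cramér–Rao derivation applies the Cauchy–Schwarz inequality to the identity $\operatorname{Cov}[\Theta,\Xi]=2\langle\Theta\rangle$. This identity is automatic on compact spaces and is the usual regularity assumption otherwise. Equality requires $\Theta-\langle\Theta\rangle\propto S-\int_0^T|\nu|^2dt$ almost surely. Time reversal preserves null sets and changes the signs of $\Theta$ and $S$. Adding the relation to its time reverse shows that $\int_0^T|\nu|^2dt$ is deterministic. A trajectory stays near any given point with positive probability, so Eq. (4) follows.

## III. Distributions compatible with equality

### A. Classification

Let $\chi(\mathcal M)$ denote the Euler characteristic.

**Theorem 1.** *Fix $\mathcal M$ and $B$ as in Sec. II.*

*(a) Suppose that $N\ge3$ and that $\mathcal M$ is either noncompact or compact with $\chi(\mathcal M)=0$. Then, for every density $P$ and every $\sigma>0$, there is a smooth drift whose steady state is saturating and has density $P$ and rate $\sigma$.*

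*(b) In all other cases, some density belongs to no saturating state. If $\mathcal M$ is $\mathbb R$ or $\mathbb R^2$, or is compact with $\chi(\mathcal M)\ne0$, there are no saturating states at all.*

For example, the orientation of a polar rod ($\mathcal M=S^2$) can never attain equality, whatever the torque and the mobility. The same holds for two coupled rods ($S^2\times S^2$). If the rod also has a periodic position coordinate ($S^2\times S^1$), every density can occur.

### B. Derivation of the obstructions

A saturating $\nu$ has no zeros. On a compact space, the Poincaré–Hopf theorem therefore requires $\chi(\mathcal M)=0$.

For $N=1$, the current $J$ is constant, and Eq. (4) gives $P\propto B^{-1/2}$, as in Ref. [5]. On $\mathbb R$, completeness means that this function is not integrable.

For $N=2$, we can write $J=(-\partial_2\psi,\partial_1\psi)$ on any simply connected region. Define the weighted length of a curve $\gamma$ by $\ell(\gamma)=\int P\sqrt{\det B}\,|\dot\gamma|\,dt$. Since $d\psi(\dot\gamma)=P\det(\dot\gamma,\nu)$, Eq. (4) implies that $\psi$ changes by at most $\sqrt\sigma\,\ell(\gamma)$ along $\gamma$. Equality holds on curves orthogonal to $\nu$.

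Let $\Delta$ be a smooth closed disk and $x$ an interior point. The orthogonal curve through $x$ reaches $\partial\Delta$ in both directions, because $\psi$ is bounded on $\Delta$. Its endpoints are also joined by an arc of $\partial\Delta$ of weighted length at most $\ell(\partial\Delta)/2$. Comparing the change of $\psi$ along the two curves, we obtain
$$4\operatorname{dist}_\ell(x,\partial\Delta)\le\ell(\partial\Delta).\tag{5}$$
A density with a sufficiently high plateau around $x$ violates Eq. (5), so some densities are excluded on every surface. This is the "big bump" argument from the theory of minimal geodesics [15].

Finally, let $\mathcal M=\mathbb R^2$. The flow of a saturating $\nu$ exists for all times, by completeness, and it preserves $P$. The Poincaré recurrence theorem gives a recurrent point $x$. Its orbit lies in a level set of $\psi$, which is a single arc near $x$ because $d\psi\neq0$. The orbit is therefore closed. In the enclosed disk, $\psi$ has a critical point, where $\nu=0$. This contradiction completes the proof of Theorem 1(b).

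### C. Construction in three or more dimensions

We prove a stronger statement than Theorem 1(a). Weak convergence of vector fields refers to $L^2(P)$.

**Proposition.** *Let $\mathcal M$ be as in Theorem 1(a), and let $P$ be a density. Every smooth divergence-free field $u$ with $|u|\le1$ is a weak limit of smooth divergence-free fields $\nu$ with $|\nu|\equiv1$.*

Taking $u=0$ and multiplying $\nu$ by $\sqrt\sigma$ gives Theorem 1(a).

We call a nowhere vanishing field $V$ *free* at a point if one of the functions
$$\kappa=Y_1\cdots Y_k\big(V\cdot[Y,Z]\big),\qquad k\ge0,\tag{6}$$
is nonzero there. Here $Y,Z,Y_1,\dots,Y_k$ are vector fields orthogonal to $V$, acting as derivatives, and $[Y,Z]$ is the Lie bracket. This is the $N$-dimensional form of the nondegeneracy condition of Ref. [13]. The next two lemmas are proved in Appendices A–C, under the assumptions of the Proposition. All fields are smooth.

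**Lemma 1.** *If $u$ is divergence free and $\sup|u|<1$, then $u$ is a weak limit of divergence-free fields $V$ that are free everywhere and satisfy $0<|V|<1$.*

**Lemma 2.** *There is a constant $c>0$, depending only on $N$, with the following property. Let $V$ be divergence free and free everywhere. Let $a$ be a smooth function with compact support in an open set $\mathcal U$, such that $|a|\le c|V|$ and $|V|^2+a^2\le1$. Then $V$ is a weak limit of divergence-free, everywhere free fields $V'$ with*
$$|V'|^2=|V|^2+a^2,\qquad V'=V\ \text{outside }\mathcal U.\tag{7}$$

To prove the Proposition, we may multiply $u$ by a factor close to one and assume $\sup|u|<1$. Take $V$ from Lemma 1. Choose smooth functions $\rho_i$ with $\sum_i\rho_i^2=1$, compactly supported in a locally finite family of open sets $\mathcal U_i$. Put
$$a_i=\rho_i\sqrt{(1-|V|^2)/n_i},$$
where the integer $n_i$ is so large that $|a_i|\le c|V|$.

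Apply Lemma 2 successively, $n_1$ times with $a_1$, then $n_2$ times with $a_2$, and so on. Its hypotheses remain valid, because the length of the field never decreases and never exceeds one. Each compact set is modified only finitely often. The limit $\nu$ is thus smooth and divergence free, and
$$|\nu|^2=|V|^2+\sum_in_ia_i^2=1.$$

The weak topology is metrizable on the unit ball of $L^2(P)$. Given $\eta>0$, we let the $j$th step move the field by less than $2^{-j}\eta$ in such a metric. The sequence converges to $\nu$ in $L^2(P)$ by dominated convergence, so $\nu$ is within $\eta$ of $V$. This proves the Proposition.

### D. Example: Particle in a trap

Let $\mathcal M=\mathbb R^N$ and $B=DI$, and consider the harmonic drift $-\alpha x$ with $\alpha>0$. For $N\ge3$, Theorem 1 provides an additional smooth drift of constant magnitude that leaves the Boltzmann distribution unchanged and produces exact equality in Eq. (3). For $N\le2$, no saturating state exists, whatever the trap and the driving.

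For one trap, a solution can be written explicitly using the Hopf field of magnetohydrodynamics [16]. Let $N=3$, $R=1+x_1^2+x_2^2+x_3^2$, and
$$h=\big(2x_1x_3-2x_2,\ \ 2x_2x_3+2x_1,\ \ 1-x_1^2-x_2^2+x_3^2\big)^\top.$$
Direct calculation gives $h^\top h=R^2$, $\sum_i\partial_ih_i=6x_3$, and $\sum_ih_i\partial_iR=2x_3R$. Hence $\sum_i\partial_i(h_i/R^3)=0$. The drift
$$A=\frac{\sqrt{\sigma D}\,h-4Dx}{R}\tag{8}$$
therefore has the steady state $P=1/(\pi^2R^2)$ with $\nu=\sqrt{\sigma D}\,h/R$, which satisfies Eq. (4).

## IV. Properties of saturating states

### A. Approximation of other steady states

Theorem 1 concerns the distribution at a single time. We next ask whether equality leaves a trace in correlation functions or in the fluctuations of a given current. Fix $B$ and $P$, and write $\langle\cdots\rangle_u$ for the trajectory average in the steady state with local mean velocity $u$. In particular, $\langle\cdots\rangle_0$ is the equilibrium average.

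**Theorem 2.** *Let $\mathcal M$ be as in Theorem 1(a), let $u$ be smooth, bounded and divergence free, and let $\sigma>0$. The following are equivalent.*

*(i) $|u(x)|^2\le\sigma$ for all $x$.*

*(ii) There are smooth saturating states $\nu_n$, with density $P$ and rate $\sigma$, such that $\langle f\rangle_{\nu_n}\to\langle f\rangle_u$ for every functional $f$ of a finite-time trajectory with $\langle f^2\rangle_0<\infty$.*

If (i) holds, the Proposition gives saturating fields $\nu_n$ that converge weakly to $u$. Appendix D shows that the trajectory averages then converge.

Conversely, apply (ii) to currents with smooth compactly supported $\Lambda$, whose means are $T\int\Lambda^\top\nu_nP\,dx$. It follows that $\nu_n\to u$ weakly. The set of fields with $|\nu|^2\le\sigma$ is closed and convex, hence weakly closed, which gives (i).

Thus, on these spaces, finitely many such averages, measured with finite accuracy, can never exclude exact saturation for a steady state with bounded $u$. The current that attains the bound depends on $n$ and in general varies on increasingly fine scales.

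### B. Maximum entropy production

We now fix the nonconservative force and vary the potential. Let $\mathcal M$ be compact, of any dimension. For a smooth function $\Phi$, let $\sigma_\Phi$ be the steady-state entropy production rate for the drift $A-\nabla\Phi$.

**Theorem 3.** *On a compact space, a steady state with $\sigma>0$ is saturating if and only if $\sigma_\Phi\le\sigma$ for all $\Phi$. More precisely,*
$$\frac{\sigma^2}{\left(\int|\nu|P\,dx\right)^2}\le\sup_\Phi\sigma_\Phi\le\max_x|\nu(x)|^2.\tag{9}$$

Let $(P',\nu')$ be the steady state with the added potential. By Eq. (2), $\nu'=\nu-\nabla\phi$ with $\phi=\Phi+\ln(P'/P)$. Stationary currents are orthogonal to gradients, so
$$\sigma_\Phi=\int\nu\cdot\nu'\,P'dx,\qquad \sigma=\int\nu\cdot\nu'\,P\,dx.$$
The Cauchy–Schwarz inequality yields
$$\sigma_\Phi\le\int|\nu|^2P'dx,\qquad \sigma^2\le\sigma_\Phi\int|\nu|^2\frac{P^2}{P'}\,dx.\tag{10}$$
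The first inequality is an upper bound of Dechant [17], and it gives the upper bound in Eq. (9).

Every density $P'$ arises from some $\Phi$. Indeed, the stationarity of $P'(\nu-\nabla\phi)$ is a Poisson equation for $\phi$ whose source has zero mean. Taking $P'\propto P\sqrt{|\nu|^2+\eta}$ in the second inequality and letting $\eta\to0$ gives the lower bound in Eq. (9).

If $|\nu|$ is constant, both bounds equal $\sigma$. Otherwise $(\int|\nu|P\,dx)^2<\sigma$, and the lower bound exceeds $\sigma$. This proves Theorem 3.

## V. Conclusion

We have determined the complete state spaces without boundary on which exact equality in the thermodynamic uncertainty relation places no restriction on the steady-state density. They are the spaces of dimension at least three that carry a nowhere vanishing vector field. The rigidity found in one dimension is thus a low-dimensional effect. On compact spaces, the saturating states are exactly the nonequilibrium states of maximum dissipation for their nonconservative force. Our construction gives no bound on the derivatives of the drift, and it remains open how closely a given density can approach equality when those derivatives are limited.

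## Appendix A: Free fields

For an antisymmetric tensor $\beta$, the field $(\delta\beta)_i\equiv P^{-1}\sum_j\partial_j(P\beta_{ij})$ is divergence free. With $(Y\wedge Z)_{ij}=Y_iZ_j-Z_iY_j$, the product rule gives
$$\delta(f\,Y\wedge Z)=\operatorname{div}(fZ)\,Y-\operatorname{div}(fY)\,Z-f[Y,Z].\tag{A1}$$

By the Leibniz rule, it suffices in Eq. (6) to use the projections of the coordinate vectors onto $V^\perp$. Each $\kappa$ is then a smooth function of $x$ and of finitely many derivatives of $V$ at $x$. If $V$ is free on a compact set, finitely many of these functions have no common zero there. Consequently, *freeness is stable*: there are $k$ and $\eta>0$ such that any field is free at each point of that set where its derivatives of order at most $k$ are within $\eta$ of those of $V$.

**Lemma 3.** *Let $V$ be free on the closure of a relatively compact open subset $O$ of a chart.*

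*(a) There is a linear differential operator $\mathcal R_V$ on $O$ with $V\cdot\delta(\mathcal R_Vf)=f$ for every smooth function $f$.*

*(b) For every compact $K'\subset O$ and every $k$, there is an integer $m$ with the following property. Suppose that smooth fields $V_\varepsilon\to V$ and smooth functions $g_\varepsilon\to0$ in $C^m(O)$, with $g_\varepsilon$ supported in $K'$. Then, for small $\varepsilon$, there are smooth $\beta_\varepsilon$, compactly supported in $O$, such that $\delta\beta_\varepsilon\to0$ in $C^k$ and*
$$|V_\varepsilon+\delta\beta_\varepsilon|^2=|V_\varepsilon|^2+g_\varepsilon.$$

*Proof.* Part (a) extends the three-dimensional inverse of Ref. [13]; see also Ref. [11]. Let $\mathcal I$ be the set of operators $f\mapsto V\cdot\delta(\mathcal Rf)$, where $\mathcal R$ is any linear differential operator from functions to antisymmetric tensors. This set is closed under sums and under composition on the right with scalar differential operators. It is therefore closed under commutators.

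Equation (A1) with $Y,Z\perp V$ shows that $\mathcal I$ contains multiplication by $V\cdot[Y,Z]$. With $Y\perp V$ and $Z=V/|V|^2$, it shows that $\mathcal I$ contains $Y+c_Y$ for some function $c_Y$. The commutator of $Y+c_Y$ with multiplication by $\kappa$ is multiplication by $Y\kappa$. Hence all the functions (6) belong to $\mathcal I$.

Choose finitely many $\kappa_i$ without a common zero on $\overline O$. Then $1=\sum_i\kappa_i\,(\kappa_i/\sum_j\kappa_j^2)$ belongs to $\mathcal I$, which proves (a). The coefficients of $\mathcal R_V$ are smooth functions of a finite jet of $V$, defined wherever $V\ne0$ and $\sum_j\kappa_j^2>0$.

For (b), we use Nash's implicit function theorem in the form given by Gromov [11, Sec. 2.3.2]:

> Let $\mathcal D$ be a smooth nonlinear differential operator. Suppose that, for all $y$ whose jets of a fixed order lie in a given open set, the linearization at $y$ has a right inverse that is a linear differential operator with coefficients depending smoothly on that jet. Fix $d>0$. Then there is a map $(y,g)\mapsto y_g$, defined near the pairs $(y,0)$ in the fine $C^{m_0}$ topology for some $m_0$, such that $\mathcal D(y_g)=\mathcal D(y)+g$ and $y_0=y$. It takes smooth data to smooth solutions. For each $k$, it is jointly continuous from $C^m$ to $C^k$ when $m$ is large. The value of $y_g$ at a point depends only on $y$ and $g$ within distance $d$ of that point.

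Take $\mathcal D(U,\beta)=(U,|U+\delta\beta|^2)$ on $O$. With $\tilde V=U+\delta\beta$, its linearization has the right inverse
$$(g_1,g_2)\mapsto\big(g_1,\ \mathcal R_{\tilde V}(g_2/2-\tilde V\cdot g_1)\big).$$
Choose $d$ small, and a cutoff $\rho$ with compact support in $O$ that equals one within distance $2d$ of $K'$. Apply the theorem to $y=(V+\rho(V_\varepsilon-V),0)$ and $g=(0,g_\varepsilon)$. By locality and $y_0=y$, the resulting $\beta_\varepsilon$ vanishes at distance greater than $d$ from $K'$. By continuity, it tends to zero in $C^{k+1}$ if $m$ is large. ∎

## Appendix B: Exact correction of oscillations

A *box* is a coordinate cube $Q=(-20,20)^N$ in a chart that extends beyond $\overline Q$ and in which $P$ is constant. Such charts are obtained by replacing $x_1$ with $\int P\,dx_1$ and rescaling. In a box, $\operatorname{div}$ is the ordinary divergence. We write $e_i$ for the coordinate vectors and $Q_0=[-1,1]^N$. A vector $V$ is *aligned* if
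$$|V\cdot e_1|<V\cdot e_2.$$

A *profile* is a smooth field $w(x,\vartheta)\in\operatorname{span}(e_1,e_2)$ that is $2\pi$-periodic in $\vartheta$, has zero $\vartheta$-average, and vanishes for $x\notin Q_0$. Let $b$ be its $\vartheta$-primitive with zero average, and put
$$Gw=\partial_3b-(\partial_1b_1+\partial_2b_2)e_3,$$
with derivatives taken at fixed $\vartheta$. Functions of $(x,\vartheta)$ become functions on $Q$ through the substitution $\vartheta=x_3/\varepsilon$. After this substitution,
$$w+\varepsilon Gw=\delta(\varepsilon\,b\wedge e_3).\tag{B1}$$
This field is divergence free, and it tends weakly to zero as $\varepsilon\to0$. For any function $\psi(x,\vartheta)$, the field $\partial^\perp\psi\equiv-\partial_2\psi\,e_1+\partial_1\psi\,e_2$ is also divergence free.

We write $\mathcal O(\varepsilon^j)$ for $\varepsilon^j$ times a function of $(x,\vartheta,\varepsilon)$ that is periodic in $\vartheta$ and smooth up to $\varepsilon=0$. For $j\geq1$, such a term tends to zero in $C^{j-1}$ after the substitution. A bar over a function denotes its $\vartheta$-average.

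**Lemma 4.** *Let $V$ be aligned on $\overline Q$, let $\rho$ be smooth and supported in $Q_0$, and define the profile*
$$w=\rho\cos\vartheta\;X,\qquad X=(V\cdot e_2)e_1-(V\cdot e_1)e_2.\tag{B2}$$
*If $n\ge1$ and $V_\varepsilon=V+\varepsilon^nw+\mathcal O(\varepsilon^{n+1})$ near $Q_0$, then $V_\varepsilon$ is free on $\{\rho=1\}$ for small $\varepsilon$.*

*Proof.* Put $q_i=(V_\varepsilon\cdot e_i)/(V_\varepsilon\cdot e_2)$. The fields $Y=e_3-q_3e_2$ and $Z=e_1-q_1e_2$ are orthogonal to $V_\varepsilon$, and
$$\kappa\equiv V_\varepsilon\cdot[Y,Z]=(V_\varepsilon\cdot e_2)(Zq_3-Yq_1).$$
The term of order $\varepsilon^n$ in $q_1$ is $\rho\cos\vartheta\,|X|^2/(V\cdot e_2)^2$. The derivative $Y$ acts as $\varepsilon^{-1}\partial_\vartheta+\partial_3-q_3\partial_2$, whereas $Z$ does not act on $\vartheta$. By induction on $j$,
$$Y^j\kappa=s_j(x)-\varepsilon^{n-1-j}\frac{\rho|X|^2}{V\cdot e_2}\,\partial_\vartheta^{j+1}\cos\vartheta+\mathcal O(\varepsilon^{n-j}),$$
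where $s_j$ is independent of $\vartheta$ and $\varepsilon$. At each point of $\{\rho=1\}$, the middle term dominates for $j=n$ or for $j=n+1$, because $X\neq0$ and $\max(|\sin\vartheta|,|\cos\vartheta|)\ge1/\sqrt2$. ∎

The next lemma is the central step. Near the edge of an oscillating region, we do not know that the field is free, so Lemma 3 cannot be applied there. We instead move the error within the planes $x_3=\text{const}$, on which $\vartheta$ is only a parameter, to a region where the original field is almost undisturbed.

**Lemma 5.** *Let $V$ be divergence free near $\overline Q$ and free on $Q\setminus Q_0$. Let $w$ be a profile that vanishes outside a compact set $\Sigma\subset Q_0$. Suppose that*
$$|V+\varepsilon^nw|^2=r^2+\mathcal O(\varepsilon^{n+1})$$
*for an integer $n\ge0$ and a smooth function $r(x)>0$. Put $V_0=V+w$ if $n=0$ and $V_0=V$ otherwise, and suppose that $V_0$ is aligned on $\overline Q$ for all $\vartheta$.*

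*Then, for each $k$ and all small $\varepsilon$, there is a smooth divergence-free field $V_\varepsilon$, equal to $V$ outside a compact subset of $Q$, such that:*

*(i) $|V_\varepsilon|=r$ on $Q$;*

*(ii) $V_\varepsilon=V+\varepsilon^nw+\mathcal O(\varepsilon^{n+1})$ near $Q_0$;*

*(iii) $V_\varepsilon-V$ and its derivatives up to order $k$ tend to zero uniformly outside $\Sigma$.*

*Proof.* Define
$$K=\{-1\le x_1\le3,\ \ |x_2|\le x_1+2,\ \ |x_i|\le1\ \text{for }i\ge3\},$$
which contains $Q_0$. Put $K'=K\cap\{x_1\ge2\}$ and $O=(-10,10)^N\cap\{x_1>3/2\}$. Let $\zeta(x_1)$ be a smooth cutoff, equal to one for $x_1\le2$ and to zero for $x_1\ge5/2$. The hypothesis implies that $r=|V|$ outside $\Sigma$.

We will use curves along which $x_3,\dots,x_N$ are fixed and $|dx_2/dx_1|<1$. They start from $x_1=-2$ with $|x_2|\le12$ and run up to $x_1=3$, so they remain in $Q$. If such a curve is outside $K$ at some point, it is outside $K$ at all earlier points.

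*Step 1: Solution to high order.* Start with $U=V+\varepsilon^n(w+\varepsilon Gw)$. Suppose inductively that $U$ is a polynomial in $\varepsilon$, is divergence free after the substitution, equals $V$ outside $K$, is independent of $\vartheta$ outside $\Sigma$, and satisfies
$$r^2-|U|^2=2\varepsilon^i(V_0\cdot e_2)f+\mathcal O(\varepsilon^{i+1})$$
for some $i\ge n+1$. Then $f(x,\vartheta)$ vanishes outside $K$ and is independent of $\vartheta$ outside $\Sigma$.

Define the linear form $\omega(W)=(V_0\cdot W)/(V_0\cdot e_2)$. We seek a divergence-free field $W(x)$, supported in $K$, with
$$\bar\omega(W)=\bar f.\tag{B3}$$
First solve the transport equation
$$\bar\omega(\partial^\perp\psi)=\partial_1\psi-\bar\omega(e_1)\,\partial_2\psi=\bar f,\qquad \psi|_{x_1=-2}=0.$$
Alignment gives $|\bar\omega(e_1)|<1$. The characteristics are therefore curves of the kind described above, and they cover a neighborhood of $K$ in $\{x_1\le3\}$. The solution vanishes outside $K$, and we extend it by zero. The remainder $\mu=\bar f-\bar\omega(\partial^\perp(\zeta\psi))$ is supported in $K'$, where $V_0=V$. By Lemma 3(a),
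$$W=\partial^\perp(\zeta\psi)+\delta\mathcal R_V\big[(V\cdot e_2)\mu\big]$$
solves Eq. (B3).

The field $w_i=(f-\omega(W))e_2$ has zero average, by Eq. (B3). Outside $\Sigma$ it is independent of $\vartheta$, so it vanishes there. Thus $w_i$ is a profile, and $\omega(W+w_i)=f$. Adding $\varepsilon^i(W+w_i+\varepsilon Gw_i)$ to $U$ advances the induction from $i$ to $i+1$. For any chosen $m>n$, we reach
$$r^2-|U|^2=\mathcal O(\varepsilon^m).\tag{B4}$$

*Step 2: Transport of the error.* We solve
$$|U+\partial^\perp\psi|^2=r^2\tag{B5}$$
for a new function $\psi$, treating $x_3,\dots,x_N$, $\vartheta$ and $\varepsilon$ as parameters. At $\varepsilon=0$ and $\psi=0$, the derivative of the left-hand side with respect to $\partial_1\psi$ is $2V_0\cdot e_2>0$. For small $\varepsilon$ and small gradients, Eq. (B5) is therefore equivalent to a Hamilton–Jacobi equation
$$\partial_1\psi=H(x,\vartheta,\varepsilon,p),\qquad p=\partial_2\psi,$$
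with smooth $H$. The function $H|_{p=0}$ is $\mathcal O(\varepsilon^m)$ and vanishes outside $K$. Moreover, $\partial_pH=\omega(e_1)\in(-1,1)$ at $p=\varepsilon=0$.

The characteristic equations are
$$\frac{dx_2}{dx_1}=-\partial_pH,\qquad \frac{dp}{dx_1}=\partial_2H,\qquad \frac{d\psi}{dx_1}=H-p\,\partial_pH,$$
with $p=\psi=0$ at $x_1=-2$. At $\varepsilon=0$, we have $p=\psi=0$ throughout, and $x_2$ follows the flow of a scalar differential equation. Its derivative with respect to its initial value is therefore positive. By smooth dependence on parameters, for small $\varepsilon$ the characteristics exist up to $x_1=3$, this derivative stays positive, and their slopes stay in $(-1,1)$.

The characteristics thus define a solution $\psi$ that is smooth in $(x,\vartheta,\varepsilon)$. Gronwall's inequality gives $\psi=\mathcal O(\varepsilon^m)$. A characteristic keeps $p=\psi=0$ until it meets $K$, so $\psi$ vanishes outside $K$.

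*Step 3: Removal of the error.* Put $U_\varepsilon=U+\partial^\perp(\zeta\psi)$ with $\vartheta=x_3/\varepsilon$. This field is divergence free and equals $V$ outside $K$. By Eqs. (B4) and (B5), the error $g_\varepsilon=r^2-|U_\varepsilon|^2$ is supported in $K'$ and tends to zero in $C^{m-1}$.

Outside $\Sigma$, the difference $U-V$ is a polynomial in $\varepsilon$ without constant term, whose coefficients are independent of $\vartheta$. Hence $U_\varepsilon-V$ tends to zero there, uniformly with its derivatives up to order $m-1$. If $m$ is chosen large enough, Lemma 3(b) applies on $O$. The field $V_\varepsilon=U_\varepsilon+\delta\beta_\varepsilon$ satisfies (i) and (iii). It also satisfies (ii), because $\beta_\varepsilon$ vanishes near $Q_0$. ∎

## Appendix C: Proofs of Lemmas 1 and 2

### 1. Initial field

We use the loop lemma of convex integration [11, 18] in the following form:

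> Let $\Omega\subset Q\times\mathbb R^2$ be open. Suppose that every fiber $\Omega_x$ is connected and has $0$ in its convex hull, and that $\Omega$ has a smooth section that vanishes outside a compact subset of the interior of $Q_0$. Then there is a smooth family of loops $w(x,\vartheta)\in\Omega_x$ that have zero average and vanish for $x\notin Q_0$.

By Hopf's theorem, the assumption on $\mathcal M$ gives a smooth unit vector field $e$. Choose $\lambda$ with $\sup|u|<\lambda<1$. The field $z=\lambda e-u$ has no zeros. Straightening $z$ and then replacing $x_1$ with $\int P\,dx_1$, we obtain around each point a box in which $z$ is parallel to $e_1$. Take a locally finite family of such boxes, with a partition of unity $\rho_j$ supported in the interiors of their cubes $Q_0$. Put $t_j=1-\sum_{i\le j}\rho_i$.

We construct divergence-free fields $u_j$ with
$$|u_j|<1,\qquad 0<|u_j+t_jz|<1,\tag{C1}$$
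starting from $u_0=u$. In the $j$th box, let
$$\Omega_x=\{w\in\operatorname{span}(e_1,e_2):\ |u_{j-1}+w|<1,\ \ 0<|u_{j-1}+t_jz+w|<1\}.$$
This is an open convex planar set with at most one point removed. It is therefore connected, and its convex hull is the whole convex set.

By convexity, $|u_{j-1}+tz|<1$ for $0\le t\le t_{j-1}$. It follows that the convex hull contains $0$ and that $\rho_jz$ is a section of $\Omega$. The loop lemma gives a profile $w$ with values in $\Omega_x$. By compactness, $u_j=u_{j-1}+w+\varepsilon Gw$ satisfies Eq. (C1) for small $\varepsilon$. On each compact set, the sequence is eventually constant and $t_j$ is eventually zero. The limit $V$ is divergence free and satisfies $0<|V|<1$.

To make $V$ free, take a new locally finite family of boxes on whose closures it is aligned. Choose compact sets $C_j$, in the interiors of their cubes $Q_0$, that cover $\mathcal M$. At step $j$, add $\varepsilon^n(w+\varepsilon Gw)$, where $w$ is the profile (B2) of the current field, with $\rho=1$ on $C_j$. Lemma 4 gives freeness on $C_j$. If we choose $n$ large and then $\varepsilon$ small, stability preserves freeness on $C_1\cup\dots\cup C_{j-1}$. Alignment and the inequalities $0<|V|<1$ are preserved as well. The sequence is locally eventually constant, so its limit is free everywhere.

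Every modification above tends weakly to zero with its own $\varepsilon$. Choosing summable distances, as in Sec. III C, proves Lemma 1.

### 2. Increase of the length

Around each point of $\operatorname{supp}a$, choose a box in $\mathcal U$ with the following property: at each $x\in\overline Q$, every vector within $|V(x)|/4$ of $V(x)$ is aligned, and its orthogonal projection onto $\operatorname{span}(e_1,e_2)$ has length at least $|V(x)|/2$. To obtain such a box, make the $e_i$ orthogonal and of equal length at the center, with $e_2$ along $V$, and shrink the box.

Since $\mathcal M$ has covering dimension $N$, a partition of unity gives a finite decomposition $a^2=\sum_ja_j^2$ with two properties. Each $a_j$ is smooth and supported in the interior of the cube $Q_0$ of one of these boxes, and each point lies in at most $N+1$ of the supports. We add the terms $a_j^2$ one at a time.

Let $Y$ be the current field, which is divergence free, free everywhere, and within $|V|/8$ of $V$. Let $Y_\parallel$ be its projection onto $\operatorname{span}(e_1,e_2)$, and let $Y_*$ be the rotation of $Y_\parallel$ by a right angle in that plane. Put $s=a_j/|Y_\parallel|$, so that $|s|\le2c$. The average $\overline{\cos(\varphi\sin\vartheta)}=1-\varphi^2/4+\cdots$ is even and analytic in $\varphi$. For small $s$, there is therefore a smooth odd function $\varphi(s)=\sqrt2\,s+\cdots$ for which this average equals $(1+s^2)^{-1/2}$.

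Kuiper's corrugation [19], in the form used in Ref. [13], is
$$w=\sqrt{1+s^2}\,\big[\cos(\varphi\sin\vartheta)\,Y_\parallel+\sin(\varphi\sin\vartheta)\,Y_*\big]-Y_\parallel.\tag{C2}$$
It is a profile that vanishes outside $\Sigma=\operatorname{supp}a_j$, and $|Y+w|^2=|Y|^2+a_j^2$. We fix $c\le1/[32(N+1)]$ so small that $|w|\le2|a_j|$. Then $Y+w$ is aligned.

Lemma 5 with $n=0$ gives a divergence-free field $Y'$ with $|Y'|^2=|Y|^2+a_j^2$, such that $Y'-Y-w\to0$ uniformly. By (iii) with large $k$, and by stability, $Y'$ is free outside $\Sigma$. We now fix $\varepsilon$, and hence $Y'$.

It remains to restore freeness on $\Sigma$. Let $\rho$ be supported in $Q_0$ and equal to one on an open neighborhood $\Sigma'$ of $\Sigma$. Let $k'$ be an order for which freeness of $Y'$ is stable on the compact set $\overline Q\setminus\Sigma'$. The profile (B2) of $Y'$ is orthogonal to $Y'$, so Lemma 5 applies to it with $r=|Y'|$ and any $n>k'$. As the new parameter $\varepsilon$ tends to zero, the resulting field $Y''$ tends to $Y'$ in $C^{k'}$, and it has the same length as $Y'$. It is free on $\Sigma'$ by Lemma 4, and elsewhere by stability. We take $Y''$ as the next current field.

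At any point, the corrugations (C2) add up to at most $2(N+1)c|V|\le|V|/16$. All other changes can be made uniformly as small as we wish. The current field therefore stays within $|V|/8$ of $V$, which closes the induction. Each change tends weakly to zero with its parameter, and Lemma 2 follows.

## Appendix D: Convergence of path probabilities

The equilibrium diffusion does not explode, because the metric is complete and the total measure is finite [20]. If $|\nu|^2\le\sigma$, Girsanov's theorem shows that the process with velocity $\nu$ does not explode either. When both processes start from $P$, their path probabilities on $[0,T]$ satisfy
$$\left\langle\left(\frac{d\mathcal P_\nu}{d\mathcal P_0}\right)^2\right\rangle_0\le e^{\sigma T/2}.\tag{D1}$$
This is a bound on the Pearson divergence used in Ref. [5]. The semigroups for $\nu$ and $-\nu$ are adjoint in $L^2(P)$, and both preserve constants. Hence $P$ is stationary.

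Suppose that the smooth divergence-free fields $\nu_n$ converge weakly to $u$, with $|\nu_n|^2\le\sigma$. Let $\mathcal H$ be the closure of the smooth compactly supported functions under the squared norm $\int(f^2+|\nabla f|^2)P\,dx$. For $\lambda>0$ and a bounded function $g$, let $f_n=(\lambda-L_n)^{-1}g$, where $L_n$ is the generator with velocity $\nu_n$. Then $f_n$ is the unique element of $\mathcal H$ that satisfies
$$\int\big(\lambda f_n\phi+\nabla f_n\cdot\nabla\phi+f_n\,\nu_n\cdot\nabla\phi\big)P\,dx=\int g\phi\,P\,dx\tag{D2}$$
for all $\phi\in\mathcal H$.

The drift term vanishes for $\phi=f_n$, so $f_n$ is bounded in $\mathcal H$. In addition, $|f_n|\le\sup|g|/\lambda$. By Rellich's theorem on compact sets and this uniform bound, every subsequence has a further subsequence that converges weakly in $\mathcal H$ and strongly in $L^2(P)$. For smooth compactly supported $\phi$, we can pass to the limit in Eq. (D2). By uniqueness, the limit is the resolvent for $u$ applied to $g$.

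The Trotter–Kato theorem now gives strong convergence of the semigroups in $L^2(P)$. By the Markov property, the averages of $\prod_ig_i(x(t_i))$ converge for all bounded $g_i$. These products span a dense subspace of $L^2(\mathcal P_0)$, and Eq. (D1) extends the convergence to every $f\in L^2(\mathcal P_0)$.

## References

[1] U. Seifert, Rep. Prog. Phys. **75**, 126001 (2012).

[2] A. C. Barato and U. Seifert, Phys. Rev. Lett. **114**, 158101 (2015).

[3] T. R. Gingrich, J. M. Horowitz, N. Perunov, and J. L. England, Phys. Rev. Lett. **116**, 120601 (2016).

[4] J. M. Horowitz and T. R. Gingrich, Phys. Rev. E **96**, 020103 (2017); A. Dechant and S.-i. Sasa, J. Stat. Mech. (2018) 063209.

[5] Y. Hasegawa and T. Van Vu, Phys. Rev. E **99**, 062126 (2019), arXiv:1809.03292.

[6] S. Pigolotti, I. Neri, É. Roldán, and F. Jülicher, Phys. Rev. Lett. **119**, 140604 (2017).

[7] S. K. Manikandan, D. Gupta, and S. Krishnamurthy, Phys. Rev. Lett. **124**, 120603 (2020); S. Otsubo, S. Ito, A. Dechant, and T. Sagawa, Phys. Rev. E **101**, 062106 (2020); T. Van Vu, V. T. Vo, and Y. Hasegawa, Phys. Rev. E **101**, 042138 (2020).

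[8] A. Dechant and S.-i. Sasa, *Continuous time-reversal and equality in the thermodynamic uncertainty relation*, arXiv:2010.14769.

[9] D. M. Busiello and S. Pigolotti, *Hyperaccurate currents in stochastic thermodynamics*, arXiv:1908.00738.

[10] D. Asimov, Topology **15**, 349 (1976).

[11] M. Gromov, *Partial Differential Relations* (Springer, Berlin, 1986).

[12] F. Lin, *Divergence-free framings of three-manifolds via eigenspinors*, arXiv:2404.14331.

[13] L. Székelyhidi and D. Ziener, *Magnetic vector fields with isolated singularities*, arXiv:2611.32243.

[14] J. Nash, Ann. Math. **60**, 383 (1954); **63**, 20 (1956).

[15] V. Bangert, Dynamics Reported **1**, 1 (1988).

[16] A. M. Kamchatnov, Sov. Phys. JETP **55**, 69 (1982).

[17] A. Dechant, *Upper bounds on entropy production in diffusive dynamics*, arXiv:2310.17929.

[18] D. Spring, *Convex Integration Theory* (Birkhäuser, Basel, 1998); F. van Doorn, P. Massot, and O. Nash, *Formalising the h-principle and sphere eversion*, in Proceedings of CPP 2023.

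[19] N. H. Kuiper, Indag. Math. **17**, 545 (1955); S. Conti, C. De Lellis, and L. Székelyhidi, in *Nonlinear Partial Differential Equations*, Abel Symposia Vol. 7 (Springer, Berlin, 2012).

[20] A. Grigor'yan, *Heat Kernel and Analysis on Manifolds* (American Mathematical Society, Providence, 2009), Chap. 11.
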